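# The Price of Exact Counts in Data Privacy: A Coding Characterization for Independent Tuples

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Once exact counts about a database are public, a later differentially private release can reveal far more than its parameter $\epsilon$ suggests. Calibrating noise to the neighbors induced by the counts is NP-hard, and the noise can be exponential in the number of counts. We ask how many individuals actually need this much noise.

We assume that tuples are independent, with arbitrary and possibly different distributions, and that the exact statistics are counts or sums fixed in advance. An individual is *exposed at level $\Lambda$* if the exact statistics, together with some $\epsilon$-differentially private release, distinguish his tuple from a fresh draw by more than $(\Lambda\epsilon+\alpha,\delta)$. We show that exposure is governed by one combinatorial quantity: the length $c$ of the longest binary code of distance greater than $\Lambda$ whose parity checks are the released statistics. For fixed $\alpha$ and $\delta$, the worst-case expected number of individuals exposed at level $\Lambda$ lies between $c/2$ and $O(\Lambda c)$. At level $2\Lambda$ it is at most $c^{1+o(1)}$.

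It follows that any $k$ exact counts expose $O(k^{1.01})$ individuals at level $O(k)$, whatever the size of the database, while at level $o(k)$ they can expose superpolynomially many. We also determine the trade-off for one-way marginals of a contingency table up to subpolynomial factors. For random graphs with independent edges, we show that an exact degree sequence exposes a nearly linear number of edges at a logarithmic level.

**Categories and Subject Descriptors:** H.2.8 [Database Applications]: Statistical Databases; E.4 [Coding and Information Theory]

**General Terms:** Security, Theory

## 1. INTRODUCTION

Statistical agencies seldom publish noisy answers alone. Some totals must be exact, and differential privacy [8] is applied only to what is published afterwards. The attacker sees both releases. The following two definitions describe this setting.

DEFINITION 1.1. (Additive Release). *Each individual $i\in\{1,\dots,n\}$ has a finite set $\mathcal X_i$ of possible tuples. A database is an element $x\in\prod_i\mathcal X_i$, and $\mathrm{dist}(x,y)$ is the number of individuals on which $x$ and $y$ differ. An additive release is a function $Q(x)=\sum_i a_i(x_i)$, where $a_i:\mathcal X_i\to\mathbb R^k$.*

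DEFINITION 1.2. (Subsequent Private Release). *An algorithm $\mathcal A(z,x)$ receives the published value $z$ and the database $x$. It is $\epsilon$-differentially private if $\Pr(\mathcal A(z,x)\in S)\le e^\epsilon\Pr(\mathcal A(z,y)\in S)$ for all $z$, all $S$ and all $x,y$ with $\mathrm{dist}(x,y)=1$. The attacker's view is $V(x)=(Q(x),\mathcal A(Q(x),x))$.*

Counts, sums, histograms and marginals are additive releases. One tuple in $\mathcal X_i$ may stand for "did not participate".

Kifer and Machanavajjhala [16] showed that the two parts of the view can reveal much more together than separately. Their remedy is to make tables indistinguishable whenever they are minimally different among the tables consistent with $Q$. They showed that computing the sensitivity of a query under these *induced neighbors* is NP-hard. The sensitivity can also be exponential in $k$ (Example 2.1). This leaves a data curator with three questions:

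- Do exact statistics weaken differential privacy for everybody, or only for a few individuals?
- By what factor must $\epsilon$ be reduced to protect the others?
- Which property of the statistics decides the answer?

The no-free-lunch theorem of [16] shows that some assumption about the data is needed. We use the one recommended there: tuples are independent before anything is published. We make no assumption about their individual distributions.

One way in which things can go wrong is known [6, 20]. Suppose the attacker has narrowed each of $c$ individuals down to two candidate tuples, and that any two assignments with the same exact answers differ in more than $\Lambda$ places. Then the exact answers are the parity checks of an error-correcting code, and a differentially private algorithm can decode it once $\Lambda\epsilon$ is large.

Our main result is a converse. For independent tuples and additive releases, this is essentially the only way to harm many people. If the longest such code has length $c$, then all but $c^{1+o(1)}$ individuals, in expectation, have privacy loss at most $2\Lambda\epsilon+\alpha$ with failure probability $\delta$. Here $\alpha$ and $\delta$ are fixed; in general the number of exceptions is multiplied by $\ln(2/\delta)/\alpha^2$. The guarantee covers the whole view, including the exact answers, and the exceptions do not depend on the later algorithm.

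Our contributions, all under these assumptions, are that we (1) characterize the number of exposed individuals for every additive release, up to a factor of two in the privacy loss and a subpolynomial factor in the number, (2) deduce that $\Theta(k)$ is the right factor on $\epsilon$ after $k$ arbitrary counts when polynomially many exceptions are allowed, and (3) derive closed-form bounds for marginals and degree sequences. To use these bounds, a curator runs any ordinary differentially private algorithm with a smaller $\epsilon$.

Section 2 defines exposure, states the main theorem and proves its lower bound. Section 3 proves the upper bounds. Section 4 applies them to counts, contingency tables and social networks, and Section 5 discusses earlier work.

## 2. ANALYSIS OF EXPOSURE

### 2.1 Counting the Individuals at Risk

We begin with an example in which induced neighbors are very expensive.

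EXAMPLE 2.1. *A table has cell counts $y_1,\dots,y_{j+1}$ and $y'_l,y''_l$ for $l\le j$. For each $l\le j$, the three counts $y_l+y_l'$, $y_l+y_l''$ and $y_l'+y_l''+y_{l+1}$ are published, so $k=3j$. A change that preserves these counts and adds $\Delta$ to $y_l$ must add $-\Delta$ to $y'_l$ and $y''_l$, and hence $2\Delta$ to $y_{l+1}$. Any two distinct consistent tables therefore differ by at least $2^{k/3}$ in the last cell.*

To see who needs such noise, we measure privacy one individual at a time. A *product prior* is a distribution $P=P_1\times\dots\times P_n$ on databases. The $P_i$ are arbitrary, so the attacker may know some tuples exactly and have partial information on the others. Let $P_{i,u}$ be the distribution of the view when the tuple of $i$ is set to $u$ and the other tuples are drawn from $P$.

Throughout, $0<\alpha\le1$, $0<\delta<1/2$, and
$$\gamma=\frac{\ln(2/\delta)}{\alpha^2}.$$

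DEFINITION 2.1. (Protection). *A triple $(i,u,v)$ with $u,v\in\mathcal X_i$ is protected at level $\Lambda$ if, for every $\epsilon\ge0$, every $\epsilon$-differentially private algorithm and every set $S$ of views,*
$$P_{i,u}(S)\le e^{\Lambda\epsilon+\alpha}P_{i,v}(S)+\delta,$$
*and the same holds with $u$ and $v$ exchanged.*

If nothing is released exactly, every triple is protected at level 1. Thus $\Lambda$ is the factor by which the exact release amplifies $\epsilon$. A sequence of private releases counts as one algorithm whose $\epsilon$ is the sum of the budgets, so $\alpha$ and $\delta$ are paid only once.

DEFINITION 2.2. (Exposure). *Let $X$ and $X'$ be independent draws from $P$. The exposure at level $\Lambda$ is*
$$\mathrm{ex}_P(\Lambda)=\sum_{i=1}^n\Pr\big((i,X_i,X'_i)\text{ is not protected at level }\Lambda\big).$$
*Its supremum over all product priors is $\mathrm{ex}(\Lambda)$.*

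Exposure is the expected number of individuals whose true tuple can be told apart from a decoy drawn from the attacker's own prior. It is non-increasing in $\Lambda$. If everyone has two equally likely tuples, it is exactly half the number of unprotected individuals. Some weighting by the prior is needed, because an attacker who already knows the database can use a single count to rule out alternatives for everybody while learning nothing.

### 2.2 Codes and the Main Theorem

Fix a set $I$ of individuals and two distinct candidates $u_i,v_i\in\mathcal X_i$ for each $i\in I$. Put $g_i=a_i(v_i)-a_i(u_i)$. A *switch* is a vector $\sigma\in\{-1,0,1\}^I$. Its *size* $|\sigma|$ is the number of its nonzero entries, and its *sum* is $Q(\sigma)=\sum_i\sigma_ig_i$. A nonzero switch with sum $0$ is *null*. A null switch describes a coalition whose members can change their tuples without changing the exact answers.

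DEFINITION 2.3. (Code Length). *The set $I$, with its candidates, is a $\Lambda$-code if it has no null switch of size at most $\Lambda$. The code length $c(\Lambda)$ of $Q$ is the largest size of a $\Lambda$-code.*

This quantity involves no prior and no algorithm.

THEOREM 2.1 (EXPOSURE AND CODES). *There is an absolute constant $C$ such that the following holds for every additive release and every integer $\Lambda\ge1$. If $c=c(\Lambda)\ge1$, the worst-case exposure over product priors satisfies*

*(a) $\mathrm{ex}(\Lambda)\ge c/2$,*

*(b) $\mathrm{ex}(\Lambda)\le C\gamma\Lambda c$,*

*(c) $\mathrm{ex}(2\Lambda)\le\gamma\, c\,\exp\big(C\sqrt{\ln(2c)}\big)$.*

If $c=0$, then $Q$ is constant and the exposure is zero. Part (b) is the better bound when $\Lambda$ is small. Part (c) is needed when $\Lambda$ is a power of $c$, as it is for general counts and for marginals.

### 2.3 A Leak Through a Code

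The following attack proves part (a). Its idea is due to De [6] and Rogers et al. [20].

PROPOSITION 2.1. *Let $I$ be a $\Lambda$-code. Let $P$ be uniform on $\{u_i,v_i\}$ for $i\in I$ and a point mass for every other individual.*

1. *No triple $(i,u_i,v_i)$ with $i\in I$ is protected at level $\Lambda$. Hence $\mathrm{ex}_P(\Lambda)=|I|/2$.*
2. *Let $r=\lfloor\Lambda/2\rfloor$ and $\delta_0=e^{-\epsilon r/2}$. There is a single algorithm that satisfies the inequality of Definition 1.2 up to an additive $\delta_0$ and outputs the whole database $X\sim P$ with probability at least $1-\delta_0$.*

PROOF. Let $\Omega_z$ be the set of databases in the support of $P$ with $Q(x)=z$. Distinct members of $\Omega_z$ are at distance at least $\Lambda+1$.

For the first claim, let $F_z=\{x\in\Omega_z:x_i=u_i\}$. The algorithm outputs 1 with probability
$$\tfrac12\exp\big(-\epsilon\min\{\mathrm{dist}(x,F_z),\Lambda+1\}\big)$$
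and 0 otherwise, where the distance to the empty set is infinite. On adjacent databases this probability changes by a factor of at most $e^\epsilon$. It never exceeds $1/2$, so the same is true of its complement, and the algorithm is $\epsilon$-differentially private.

The output is 1 with probability $1/2$ when $X_i=u_i$ and with probability $e^{-\epsilon(\Lambda+1)}/2$ when $X_i=v_i$. Protection would require $1\le e^{\alpha-\epsilon}+2\delta$, which fails for $\epsilon>\alpha-\ln(1-2\delta)$.

For the second claim, note that the balls of radius $r$ around the members of $\Omega_z$ are disjoint. If the input is at distance $j\le r$ from $w\in\Omega_z$, output $w$ with probability $1/(1+e^{\epsilon(j-r/2)})$. In all other cases output "fail". For adjacent inputs in a common ball, both output probabilities are within a factor $e^\epsilon$. Adjacent inputs that are not in a common ball both give "fail" with probability at least $1-\delta_0$. The true database has $j=0$, so it is output with probability at least $1-\delta_0$. □

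## 3. PLAUSIBLE DENIABILITY FOR ALMOST EVERYONE

In [16], Bob obtains plausible deniability by changing his tuple jointly with other people so that the exact answers are preserved. When $c(\Lambda)$ is small, there are many small coalitions of this kind. Two difficulties remain. A coalition can act only if its members currently hold the right tuples, which may have probability $2^{-\Lambda}$. In addition, the database it produces may be one that the attacker considers very unlikely. The following notion accounts for both.

DEFINITION 3.1. (Alibi). *Let $H$ be a set of individuals with a product prior $P_H$, and let $Q_H(x)=\sum_{j\in H}a_j(x_j)$. A $\lambda$-alibi from $H$ for a vector $g$ is a nonnegative measure on pairs $(x,y)$ of databases on $H$ such that*

- *both of its marginals are pointwise at most $P_H$, and*
- *every pair in its support has $Q_H(x)-Q_H(y)=g$ and $\mathrm{dist}(x,y)\le\lambda-1$.*

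*Its mass is its total measure.*

If $i\notin H$ and $g=a_i(v)-a_i(u)$, then $(u,x)$ and $(v,y)$ have the same exact answers and are at distance at most $\lambda$. An alibi can be scaled down to any smaller mass. Exchanging $x$ and $y$ turns an alibi for $g$ into one for $-g$.

A *binary instance* consists of $t$ individuals, two distinct candidates for each, and the uniform prior on the candidates. We say that $i$ *has an alibi* in the instance if there is one for $g_i$ from the other $t-1$ individuals.

### 3.1 From One Alibi to Privacy

It is enough to find one individual with a weak alibi in each binary instance.

LEMMA 3.1. *Suppose that in every binary instance of size $T$, some individual has a $\lambda$-alibi of mass at least $q$, where $0<q\le1$. Then $\mathrm{ex}(\lambda)\le800\,\gamma T/q$.*

PROOF. Fix a product prior $P$. Say that a set $H$ *fails* the triple $(i,u,v)$ if $u\ne v$ and, under $P$, there is no $\lambda$-alibi of mass $q/2$ from $H\setminus\{i\}$ for $a_i(v)-a_i(u)$. This condition is symmetric in $u$ and $v$.

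*Step 1: a set fails few of its own members.* We claim that for every $H$,
$$\sum_{i\in H}\Pr\big(H\text{ fails }(i,X_i,X_i')\big)\le2T.\tag{1}$$

Let $U_j$ be the unordered set $\{X_j,X_j'\}$. Given $U=(U_j)_{j\in H}$, the tuples $X_j$ are independent and uniform on the sets $U_j$. Call $i\in H$ *uncovered* if $U_i=\{u,v\}$ with $u\neq v$ and, under this conditional prior, there is no $\lambda$-alibi of mass $q$ from $H\setminus\{i\}$ for $a_i(v)-a_i(u)$.

Fewer than $T$ individuals are uncovered. Otherwise $T$ of them would form a binary instance, and one would have an alibi in it. That alibi extends to $H\setminus\{i\}$ by drawing the remaining tuples from the conditional prior and keeping them equal in $x$ and $y$.

Now fix $U_i$ with two elements. Average the conditional alibis over $(U_j)_{j\ne i}$, using the zero measure when $i$ is uncovered. Since these sets are independent of $U_i$, the average is an alibi under $P$ of mass $q\Pr(i\text{ is not uncovered}\mid U_i)$. So if $H$ fails $(i,X_i,X_i')$, then $\Pr(i\text{ is uncovered}\mid U_i)>1/2$. Taking expectations and summing over $i$ gives (1).

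*Step 2: most triples have many disjoint alibis.* Let $h=\lceil96\gamma/q\rceil$. Color the individuals independently and uniformly with $2h$ colors, and let $H$ be the first color class. Whether $H$ fails $(i,u,v)$ depends only on $H\setminus\{i\}$, which is independent of the event $i\in H$. Averaging (1) over the coloring therefore gives
$$\sum_{i=1}^n\Pr\big(H\text{ fails }(i,X_i,X'_i)\big)\le4hT.$$

Call a triple *bad* if $H$ fails it with probability more than $1/2$. The expected number of $i$ for which $(i,X_i,X_i')$ is bad is at most $8hT\le800\gamma T/q$.

It remains to show that a triple $(i,u,v)$ with $u\neq v$ that is not bad is protected. For such a triple, the expected number of color classes that do not fail it is at least $h$. Hence there are disjoint sets $H_1,\dots,H_h$, not containing $i$, that give $\lambda$-alibis $\pi_1,\dots,\pi_h$ for $a_i(v)-a_i(u)$, each of mass exactly $q/2$.

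*Step 3: many disjoint alibis give privacy.* In this step $x$ and $y$ range over databases on the individuals other than $i$, and expectations are under their prior. Extend each $\pi_j$ to such databases by drawing the tuples outside $H_j$ from the prior and keeping them equal in $x$ and $y$. Let $\Pi$ be the sum of the extended measures, and let $R$ and $R'$ be the densities of its two marginals with respect to the prior.

Each of $R$ and $R'$ is a sum of $h$ independent variables with values in $[0,1]$, and each has mean $M=hq/2\ge48\gamma$. By the Chernoff bounds, the set
$$\mathcal G=\{x:\ R(x)\ge(1-\alpha/4)M,\ \ R'(x)\le(1+\alpha/4)M\}$$
has probability at least $1-2e^{-\alpha^2M/48}\ge1-\delta$.

A pair $(x,y)$ in the support of $\Pi$ differs inside only one $H_j$, so $R'(y)\le R'(x)+1$. Since $\alpha M/4\ge1$, it follows that $R'(y)\le(1+\alpha/2)M$ whenever $x\in\mathcal G$.

Fix an $\epsilon$-differentially private algorithm and a set $S$. Put $\varphi(x)=\Pr(V(u,x)\in S)$ and $\psi(y)=\Pr(V(v,y)\in S)$. On the support of $\Pi$ the two databases have the same exact answers and are at distance at most $\lambda$, so $\varphi(x)\le e^{\lambda\epsilon}\psi(y)$. Therefore
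$$\begin{aligned}
(1-\alpha/4)M\;\mathbb E[\varphi\mathbf 1_{\mathcal G}]&\le\int\varphi(x)\mathbf 1_{\mathcal G}(x)\,d\Pi\\
&\le e^{\lambda\epsilon}\int\psi(y)\,\mathbf 1[R'(y)\le(1+\alpha/2)M]\,d\Pi\\
&\le e^{\lambda\epsilon}(1+\alpha/2)M\;\mathbb E\psi .
\end{aligned}$$
As $(1+\alpha/2)/(1-\alpha/4)\le e^\alpha$, we obtain $\mathbb E\varphi\le e^{\lambda\epsilon+\alpha}\mathbb E\psi+\delta$. The other direction is symmetric. □

Step 3 uses only one inequality about the algorithm. Suppose that $\Pr(\mathcal A(z,x)\in S)\le e^{\epsilon'}\Pr(\mathcal A(z,y)\in S)+\delta'$ whenever $Q(x)=Q(y)=z$ and $\mathrm{dist}(x,y)\le\lambda$. Replacing $\varphi$ by $\max(\varphi-\delta',0)$ gives the guarantee $(\epsilon'+\alpha,\delta'+\delta)$ for the same triples. The upper bounds thus apply to approximate differential privacy as well, through its group privacy bound.

### 3.2 Alibis from a Second Moment

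In the rest of this section we identify the databases of a binary instance with $\{0,1\}^t$. Dropping a constant, $Q(x)=\sum_ix_ig_i$. A switch $\sigma$ is *available* at $x$ if $x+\sigma\in\{0,1\}^t$, which holds for a $2^{-|\sigma|}$ fraction of all $x$. We write $c=c(\Lambda)\ge1$.

LEMMA 3.2. *In a binary instance of size $t\ge2\Lambda c$, some individual has a $\Lambda$-alibi of mass at least $1/48$.*

PROOF. Let $W$ contain each individual independently with probability $1/\Lambda$. Call $i\in W$ *isolated* if no null switch of size at most $\Lambda$ involves $i$ and is supported in $W$. The isolated individuals form a $\Lambda$-code, so there are at most $c$ of them. Hence some $i$ satisfies
$$\Pr(i\text{ is isolated}\mid i\in W)\le\Lambda c/t\le1/2.$$

Condition on $i$ being in $W$ and not isolated. Choose a null switch that shows this, with entry $+1$ at $i$, and delete that entry. The result is a random switch $\sigma$ on the other individuals with $Q(\sigma)=-g_i$ and $|\sigma|\le\Lambda-1$. Its distribution $\nu$ satisfies $\nu(\mathrm{supp}\,\sigma\supseteq J)\le2\Lambda^{-|J|}$ for every set $J$.

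Draw $\sigma\sim\nu$, draw $x$ uniformly among the databases where $\sigma$ is available, and put $y=x+\sigma$. The density of $x$ with respect to the uniform distribution is $f(x)=\mathbb E_\sigma\,2^{|\sigma|}\mathbf 1[\sigma\text{ is available at }x]$. With $\sigma'$ an independent copy of $\sigma$, the mean of $f^2$ under the uniform distribution is at most
$$\mathbb E\,2^{|\mathrm{supp}\,\sigma\,\cap\,\mathrm{supp}\,\sigma'|}=\mathbb E_\sigma\sum_{J\subseteq\mathrm{supp}\,\sigma}\nu(\mathrm{supp}\,\sigma'\supseteq J)\le2(1+1/\Lambda)^{\Lambda}<6.$$

This mean equals the expectation of $f(x)$ for the $x$ we drew, so $f(x)>24$ with probability less than $1/4$. The same holds for $y$ and its density, since $y$ is uniform among the databases where $-\sigma$ is available. Discard the pairs where either density exceeds 24 and divide the remaining measure by 24. The result is an alibi of mass at least $1/48$. □

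Lemmas 3.1 and 3.2 prove Theorem 2.1(b).

### 3.3 Alibis at Nearly the Code Length

The previous proof needs two random coalitions to be almost disjoint, and this costs the factor $\Lambda$. We now allow large overlaps and argue by contradiction. If alibis are scarce, then after a small switch is applied to a random database, the original exact answers confine most of the switched individuals to a short list. We construct a random switch that no short list can capture.

LEMMA 3.3. *Let $p\ge2$ be an integer, $\beta=800^{-3p}$ and $\kappa=40/\beta$. In a binary instance of size $t$ with $t^{1-1/p}\ge4\kappa c$, some individual has a $2\Lambda$-alibi of mass at least $\beta/20$.*

PROOF. Suppose not.

*Step 1: the short list.* For each $i$, form a graph on $\{0,1\}^t$ by joining $x$ and $x'$ when $Q(x)=Q(x')$, $x_i\ne x_i'$ and $\mathrm{dist}(x,x')\le2\Lambda$. A matching with $N$ edges gives $i$ a $2\Lambda$-alibi of mass $N/2^{t-1}$, which is also the fraction of vertices that it covers. Fix a maximal matching for each $i$, and let $B(x)$ be the set of those $i$ whose matching covers $x$. For uniform $x$ and every $i$,
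$$\Pr(i\in B(x))<\beta/20.\tag{2}$$
By maximality,
$$Q(x)=Q(x'),\quad \mathrm{dist}(x,x')\le2\Lambda,\quad x_i\ne x'_i\quad\Longrightarrow\quad i\in B(x)\cup B(x').\tag{3}$$

For a vector $z$ and a database $y$, define
$$D(z,y)=\{i:\ \text{some }x'\text{ has }Q(x')=z,\ \mathrm{dist}(x',y)\le\Lambda,\ x'_i\ne y_i,\ i\notin B(x')\}.$$
If $y$ differs from $x$ exactly on a set $J$ with $|J|\le\Lambda$, then
$$J\setminus B(x)\ \subseteq\ D(Q(x),y)\ \subseteq\ J\cup B(x).\tag{4}$$
For the first inclusion take $x'=x$. For the second, let $x'$ witness that some $i\notin J$ lies in $D(Q(x),y)$. Then $x_i=y_i\ne x'_i$ and $\mathrm{dist}(x,x')\le2\Lambda$, so (3) gives $i\in B(x)$.

*Step 2: an extremal distribution on switches.* Let $\mu_1,\dots,\mu_t\ge0$ be weights with total at most 1, and write $\mu(D)=\sum_{i\in D}\mu_i$. For $0\le m\le\Lambda$ and a vector $s$, put
$$w_\mu(\sigma)=\prod_{i\in\mathrm{supp}\,\sigma}\frac{\mu_i^{1/p}}{\kappa},\qquad Z(m,s,\mu)=\sum_{|\sigma|=m,\ Q(\sigma)=s}w_\mu(\sigma).$$
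Only finitely many pairs $(m,s)$ give a nonempty sum, so by compactness $Z$ attains a maximum $Z^*$.

We claim that $Z^*>1$. Let $W$ contain each individual independently with probability $t^{-1/p}/(2\kappa)$, so that $\mathbb E|W|\ge2c\ge c+1$. Remove from $W$ one member of each null switch of size at most $\Lambda$ that is supported in $W$. What remains is a $\Lambda$-code, so the expected number of such switches is at least 1. This expectation equals $\sum_{m=1}^\Lambda2^{-m}Z(m,0,\mu^0)$, where $\mu^0_i=1/t$. Since $\sum_{m=1}^\Lambda2^{-m}<1$, the claim follows.

Fix a maximizer $(m,s,\mu)$. We have $m\ge1$, because $Z\le1$ when $m=0$. Let $\nu(\sigma)=w_\mu(\sigma)/Z^*$, a probability distribution on the switches of size $m$ and sum $s$. It has two properties.

**(P1)** *For every switch $\rho$, the $\nu$-probability that $\sigma$ agrees with $\rho$ on $\mathrm{supp}\,\rho$ is at most $\kappa^{-|\rho|}$.*

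For such $\sigma$ we have $w_\mu(\sigma)=w_\mu(\rho)w_\mu(\sigma-\rho)$. Their total weight is therefore at most $w_\mu(\rho)\,Z(m-|\rho|,s-Q(\rho),\mu)\le\kappa^{-|\rho|}Z^*$. (There are no such $\sigma$ if $|\rho|>m$.)

**(P2)** *If $\mu(D)\le\beta$, then $\nu(|\mathrm{supp}\,\sigma\cap D|\ge m/3)\le400^{-m}$.*

The weights $\mu'_i=\mu_i/2+\mu_i\mathbf 1[i\in D]/(2\beta)$ have total at most 1. A switch in the event satisfies
$$w_{\mu'}(\sigma)\ge2^{-m/p}\beta^{-m/(3p)}w_\mu(\sigma)\ge400^mw_\mu(\sigma).$$
The property follows from $Z(m,s,\mu')\le Z^*$.

*Step 3: applying a switch to a uniform database.* We use the planting construction of [18]. Draw $x$ uniformly and $\sigma\sim\nu$ independently. Let $x^*$ be $x$ with the entries in $\mathrm{supp}\,\sigma$ overwritten so that $\sigma$ is available. Then draw $\tau$ from $\nu$ conditioned on being available at $x^*$.

The density of $x^*$ with respect to the uniform distribution is
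$$f(x^*)=2^m\,\nu(\text{switches available at }x^*).$$
Hence $\Pr(f(x^*)<1/10)\le1/10$. Given $x^*$, the switches $\sigma$ and $\tau$ have the same conditional distribution, so $\tau$ has marginal distribution $\nu$. Every outcome with $f(x^*)\ge1/10$ satisfies
$$\Pr(x,\sigma,\tau)\le10\cdot2^m\cdot2^{-t}\,\nu(\sigma)\,\nu(\tau).\tag{5}$$

Both $\sigma$ and $\tau$ are available at $x^*$, so they agree on their common support. Let $\rho$ be their common part. The switch $\tau-\rho$ is supported where $x=x^*$, so it is available at $x$. Put $y=x+\tau-\rho$ and $D=D(Q(x),y)$.

Let $\mathcal E$ be the event that
$$f(x^*)\ge1/10,\qquad\mu(B(x))\le\beta/2,\qquad\mu(\mathrm{supp}\,\tau)\le\beta/2.$$
By (2), $\mathbb E\,\mu(B(x))\le\beta/20$. By (P1), each individual lies in $\mathrm{supp}\,\tau$ with probability at most $2/\kappa$, so $\mathbb E\,\mu(\mathrm{supp}\,\tau)\le\beta/20$. Markov's inequality gives $\Pr(\mathcal E)\ge7/10$. On $\mathcal E$, the second inclusion of (4) gives $\mu(D)\le\beta$.

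*Step 4: the contradiction.* By the first inclusion of (4),
$$\mathrm{supp}\,\tau\subseteq\mathrm{supp}\,\rho\cup B(x)\cup D.$$
One of these three sets therefore contains at least $m/3$ members of $\mathrm{supp}\,\tau$. We use (5) to bound the probability that each case occurs together with $\mathcal E$.

- *The set $\mathrm{supp}\,\rho$.* For each $\sigma$ there are at most $2^m$ choices of $\rho$. By (P1), those $\tau$ that agree with a given $\rho$ of size at least $m/3$ have $\nu$-mass at most $\kappa^{-m/3}\le800^{-m}$. The probability is at most $10\cdot4^m\cdot800^{-m}\le1/20$.

- *The set $B(x)$.* Apply (P2) for each $x$ with $\mu(B(x))\le\beta/2$. The probability is at most $10\cdot2^m\cdot400^{-m}\le1/20$.

- *The set $D$.* The map $(x,\sigma,\tau)\mapsto(\sigma,\rho,y,\tau)$ is injective, since $x=y-\tau+\rho$. All switches in the support of $\nu$ have the same sum $s$, so $Q(x)=Q(y)-s+Q(\rho)$. Thus $D$ is determined by $(\rho,y)$ alone. For fixed $(\sigma,\rho,y)$ with $\mu(D)\le\beta$, (P2) bounds the sum of $\nu(\tau)$ over the relevant $\tau$ by $400^{-m}$. We now sum (5) over $\sigma$, over the at most $2^m$ choices of $\rho$, and over the $2^t$ choices of $y$. The probability is at most $10\cdot4^m\cdot400^{-m}\le1/10$.

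Hence $\Pr(\mathcal E)\le1/5$, which contradicts $\Pr(\mathcal E)\ge7/10$. □

PROOF OF THEOREM 2.1(c). By Lemma 3.3, we may apply Lemma 3.1 with $\lambda=2\Lambda$, $T=\lceil(4\kappa c)^{p/(p-1)}\rceil$ and $q=\beta/20$. Then $T/q\le c^{1+1/(p-1)}e^{O(p)}$. Take $p=1+\lceil\sqrt{\ln(2c)}\,\rceil$. □

## 4. COUNTS, TABLES AND SOCIAL NETWORKS

Theorem 2.1 reduces the privacy question to an estimate of $c(\Lambda)$. In this section $\alpha$ and $\delta$ are fixed, and exposure is over product priors as before. For general $\alpha$ and $\delta$, the upper bounds are multiplied by $\gamma$.

### 4.1 Bounding the Code Length

The following lemma adapts a path-counting argument from the study of even covers in hypergraphs [13, 15].

LEMMA 4.1. *Let $\Sigma\subset\mathbb R^k$ be finite and nonempty. Suppose that for every difference $g=a_i(v)-a_i(u)$, at least $|\Sigma|/K$ points $z\in\Sigma$ have $z+g\in\Sigma$. Then for every integer $L\ge1$,*
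$$c(2L)\le4KL\,|\Sigma|^{1/L}.$$

PROOF. Take a $2L$-code of size $t$. Its vectors $g_i$ are nonzero, and we may assume that $t/K>2L$. Join $z$ to $z+g_i$ by an edge of color $i$ whenever both points lie in $\Sigma$. This multigraph has at least $t|\Sigma|/K$ edges. Repeatedly deleting vertices of degree less than $t/K$ therefore leaves a nonempty subgraph of minimum degree at least $t/K$.

A vertex meets at most two edges of each color. So from a fixed vertex of the subgraph there are at least $(t/K-2L)^L$ walks of length $L$ with distinct colors. The colors and directions of such a walk define a switch of size $L$, and each switch arises from at most $L!$ walks. Its sum is determined by the endpoint of the walk, so there are at most $|\Sigma|$ possible sums.

Two distinct switches of size $L$ with the same sum cannot be available at the same database, since their difference would then be a null switch of size at most $2L$. Each is available at a $2^{-L}$ fraction of the databases, so at most $2^L$ of them share a sum. Thus $(t/K-2L)^L\le L!\,2^L|\Sigma|$, which gives $t/K\le2L+2L|\Sigma|^{1/L}$. □

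### 4.2 Arbitrary Count Queries

The attack in Section 4.1 of [16] uses about $k$ exact counts to divide the variance of the noise by $k$, and Example 2.1 shows that sensitivities can be exponential. Once polynomially many exceptions are allowed, the right factor on $\epsilon$ is linear.

THEOREM 4.1. *Fix an integer $b\ge1$ and let $k\to\infty$.*

1. *For every release of $k$ counts and every $n$,*
$$\mathrm{ex}(4bk)\le k^{1+1/b+o(1)}\qquad\text{and}\qquad\mathrm{ex}\big(4k\lceil\log_2(k+1)\rceil\big)\le k^{1+o(1)}.$$
2. *For $k$ binary attributes, with the number of ones in each attribute released and $n\ge k^{b/2}$, we have $\mathrm{ex}(\lfloor k/b\rfloor)=\Omega(k^{b/2})$.*

PROOF. For counts, every difference lies in $\{-1,0,1\}^k$. Take $\Sigma=\{0,\dots,k\}^k$. Since $(k/(k+1))^k\ge1/e$, we may take $K=e$. Lemma 4.1 with $L=bk$ gives
$$c(2bk)\le4e\,bk\,(k+1)^{1/b}.$$
This holds for every $b$, including $b=\lceil\log_2(k+1)\rceil$. Theorem 2.1(c) gives the first part.

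For the second part, choose the candidates of $t$ individuals independently and uniformly from $\{0,1\}^k$. A fixed switch of size $j$ is null with probability $\big(\binom{2j}{j}4^{-j}\big)^k\le(3j+1)^{-k/2}$, and there are at most $(2t)^j$ such switches. The function $(3j+1)^{1/j}$ is decreasing. So if $8t\le(3\Lambda+1)^{k/(2\Lambda)}$, the expected number of null switches of size at most $\Lambda$ is at most $\sum_{j\ge1}4^{-j}<1$.

Some choice of candidates is therefore a $\Lambda$-code; the case $j=1$ ensures that $u_i\ne v_i$. With $\Lambda=\lfloor k/b\rfloor$ we may take $t=\Omega(k^{b/2})$ and $t\le n$. Now apply Theorem 2.1(a). □

### 4.3 Contingency Tables

For a $d\times d$ table with exact row and column sums, the induced sensitivity of the full table is $2d$ [16, Lemma 4.1]. The next theorem describes what smaller amounts of noise achieve, for any fixed number of attributes.

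THEOREM 4.2. *Fix $r\ge1$. Let tuples have $r$ attributes with $d$ values each, let the histogram of each attribute be released exactly, and let $n\ge d^r$. Then as $d\to\infty$, uniformly for $4r\lceil\log_2d\rceil\le\Lambda\le d$,*
$$\mathrm{ex}(\Lambda)=\frac{d^{\,r+o(1)}}{\Lambda^{r-1}}.$$
*The upper bound holds for every $n$.*

PROOF. Let $\ell=\lfloor\Lambda/(4r\lceil\log_2d\rceil)\rfloor$ and $L=r\ell\lceil\log_2d\rceil$, so that $1\le\ell\le d$ and $4L\le\Lambda$. Let $\Sigma_\ell$ be the set of lists of $r$ histograms with total $\ell$ each. Then $|\Sigma_\ell|=\binom{d+\ell-1}{\ell}^r\le d^{r\ell}\le2^L$.

For every $z\in\Sigma_{\ell-1}$, both $z+a_i(u)$ and $z+a_i(v)$ lie in $\Sigma_\ell$. So Lemma 4.1 applies to $\Sigma_\ell$ with
$$K=\frac{|\Sigma_\ell|}{|\Sigma_{\ell-1}|}=\Big(\frac{d+\ell-1}{\ell}\Big)^r\le\Big(\frac{2d}{\ell}\Big)^r.$$
It gives $c(2L)=O(d^r\log^rd/\Lambda^{r-1})$. Theorem 2.1(c) and $\mathrm{ex}(\Lambda)\le\mathrm{ex}(4L)$ give the upper bound.

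For the lower bound, choose the candidates of $t=\lfloor d^r/(8\Lambda^{r-1})\rfloor$ individuals independently and uniformly. A switch of size $j$ is null only if, in each attribute, one random sequence of $j$ values is a rearrangement of another, independent one. This has probability at most $(j!/d^j)^r$. For $j\le\Lambda$, the expected number of null switches of size $j$ is thus at most
$$\frac{(2t)^j}{j!}\Big(\frac{j!}{d^j}\Big)^r\le\Big(\frac{2tj^{r-1}}{d^r}\Big)^j\le4^{-j}.$$
Hence $c(\Lambda)\ge t$, and Theorem 2.1(a) applies. □

For row and column sums, the product of the amplification and the exposure is $d^{2+o(1)}$ throughout this range. In particular, if $n\ge d^{2.01}$, then dividing $\epsilon$ by $O(\log d)$ leaves only $o(n)$ individuals exposed.

A logarithmic factor also suffices for arbitrary counts when the table has few cells compared to the population.

PROPOSITION 4.1. *If a table has $N\ge2$ cells and any linear functions of its cell counts are released, then $\mathrm{ex}(2\lceil\log_2N\rceil)=O(N\log^2N)$.*

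PROOF. Let $\Sigma$ consist of the at most $N$ contributions that a single tuple can make to $Q$. Apply Lemma 4.1 with $K=N$ and $L=\lceil\log_2N\rceil$, and then Theorem 2.1(b). □

In Example 2.1 we have $N=k+1$. A factor $O(\log k)$ on $\epsilon$, in place of $2^{k/3}$, therefore leaves exposure $O(k\log^2k)$.

### 4.4 Social Networks

Let the individuals be the pairs of nodes of a graph, each with the two tuples "edge" and "no edge". Definition 1.2 is then edge differential privacy. A product prior is a random graph whose edges are independent, with arbitrary probabilities.

PROPOSITION 4.2. *If the degree of each of the $N$ nodes is released exactly, then $\mathrm{ex}(2\lceil\log_22N\rceil)=O(N\log^2N)$.*

PROOF. The differences are the vectors $\pm(e_a+e_b)$, where $e_1,\dots,e_N$ is the standard basis. Take $\Sigma=\{\pm e_1,\dots,\pm e_N\}$. Adding $e_a+e_b$ sends $-e_a$ to $e_b$ and $-e_b$ to $e_a$, and subtracting it reverses these steps. So we may take $K=N$. Apply Lemma 4.1 with $L=\lceil\log_22N\rceil$, and then Theorem 2.1(b). □

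The growth models simulated in [16] have dependent edges and are not covered by this result.

## 5. RELATED WORK

Induced neighbors were introduced in [16] and studied further in the Pufferfish [17] and Blowfish [14] frameworks. Those works use product priors conditioned on the exact answers and require protection for every individual and every pair of values. Subspace differential privacy [11] protects the part of a query that the invariants do not determine. Cho and Awan [5] enlarge the neighbor relation until every feasible replacement of a tuple can be completed to an adjacent consistent database. These are worst-case requirements, and they do not bound how many individuals are affected when less noise is used.

Protection that relies on the randomness of the data is the subject of noiseless privacy [3] and distributional differential privacy [2], and Definition 2.1 follows this line. Exact sums of independent, non-identical tuples are analyzed in [12], and counting queries under partial knowledge in [7]. Couplings are used to prove Pufferfish guarantees in [22]. The concentration step of Lemma 3.1 resembles the argument by "clones" in [9].

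Rogers et al. [20], building on De [6], showed that a short release followed by an approximately differentially private algorithm can reveal an entire database. Proposition 2.1 is a version of their attack. In the positive direction, tail bounds for uniformly stable algorithms [4] can be combined with a union bound over the possible values of $k$ counts. This controls an average guessing advantage with a factor $k\,\mathrm{polylog}(n)$ on $\epsilon$, but it gives no small $\delta$ and ignores the structure of the counts. To our knowledge, the converse to the code attack in Theorem 2.1(b,c) is new.

Property (P1) is the spread condition of Alweiss et al. [1] and Frankston et al. [10]. The planting and resampling in Step 3 of Lemma 3.3 come from the proof of the spread lemma by Mossel et al. [18]. The spread lemma would show that some switch is available at a typical database, but not that the resulting database is also typical. The optimization over weights, property (P2) and the list $D$ are what we add to obtain an alibi.

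Lemma 4.1 uses known ideas. It is related to the hypergraph Moore bound [13, 15] and to Sanders's bound on dissociated sets of popular differences [21]. Sparse parity-check matrices are studied in [19], and our random codes are of the usual Gilbert–Varshamov kind.

## 6. CONCLUSIONS

For independent tuples and additive statistics fixed in advance, we showed that an exact release weakens differential privacy for many individuals essentially only when it contains the parity checks of a long code. Outside a set of exceptions whose expected size is controlled by that length, its effect is to multiply $\epsilon$ by a known factor and to add a one-time cost $(\alpha,\delta)$.

The result has limits. Which individuals are exposed depends on the attacker's prior, so no named person is protected against all attackers. This cannot be avoided, since an attacker who knows everyone else can read Bob's contribution from the exact answers. The constants in our proofs are large, especially in Theorem 2.1(c), so the bounds give growth rates and not deployable parameters. We do not know whether $\mathrm{ex}(\Lambda)=O(\gamma\,c(\Lambda))$ always holds, or what replaces code length when tuples are dependent.

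## 7. REFERENCES

[1] R. Alweiss, S. Lovett, K. Wu, and J. Zhang. Improved bounds for the sunflower lemma. *Annals of Mathematics*, 194(3), 2021.

[2] R. Bassily, A. Groce, J. Katz, and A. Smith. Coupled-worlds privacy: Exploiting adversarial uncertainty in statistical data privacy. In *FOCS*, 2013.

[3] R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta. Noiseless database privacy. In *ASIACRYPT*, 2011.

[4] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In *COLT*, 2020.

[5] Y. H. Cho and J. Awan. Formal privacy guarantees with invariant statistics. arXiv:2410.17468.

[6] A. De. Lower bounds in differential privacy. In *TCC*, 2012.

[7] D. Desfontaines, E. Krahmer, E. Mohammadi, and D. Basin. Differential privacy with partial knowledge. arXiv:1905.00650.

[8] C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

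[9] V. Feldman, A. McMillan, and K. Talwar. Hiding among the clones: A simple and nearly optimal analysis of privacy amplification by shuffling. In *FOCS*, 2021.

[10] K. Frankston, J. Kahn, B. Narayanan, and J. Park. Thresholds versus fractional expectation-thresholds. *Annals of Mathematics*, 194(2), 2021.

[11] J. Gao, R. Gong, and F.-Y. Yu. Subspace differential privacy. In *AAAI*, 2022.

[12] K. Grining and M. Klonowski. Towards extending noiseless privacy: Dependent data and more practical approach. arXiv:1605.07956.

[13] V. Guruswami, P. K. Kothari, and P. Manohar. Algorithms and certificates for Boolean CSP refutation: Smoothed is no harder than random. In *STOC*, 2022.

[14] X. He, A. Machanavajjhala, and B. Ding. Blowfish privacy: Tuning privacy-utility trade-offs using policies. In *SIGMOD*, 2014.

[15] J.-T. Hsieh, P. K. Kothari, S. Mohanty, D. Munhá Correia, and B. Sudakov. Small even covers, locally decodable codes and restricted subgraphs of edge-colored Kikuchi graphs. arXiv:2401.11590.

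[16] D. Kifer and A. Machanavajjhala. No free lunch in data privacy. In *SIGMOD*, 2011.

[17] D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM TODS*, 39(1), 2014.

[18] E. Mossel, J. Niles-Weed, N. Sun, and I. Zadik. A second moment proof of the spread lemma. arXiv:2209.11347.

[19] A. Naor and J. Verstraëte. Parity check matrices and product representations of squares. *Combinatorica*, 28(2), 2008.

[20] R. Rogers, A. Roth, A. Smith, and O. Thakkar. Max-information, differential privacy, and post-selection hypothesis testing. In *FOCS*, 2016.

[21] T. Sanders. On a theorem of Shkredov. *Online Journal of Analytic Combinatorics*, 5, 2010.

[22] S. Song, Y. Wang, and K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. In *SIGMOD*, 2017.
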